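# When Do Perception and Classification Trade Off in Task-Oriented Lossy Compression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu, Ma and Zhang introduced the rate-distortion-perception-classification (RDPC) function. They reported that perception does not compete with classification for binary and Gaussian sources, and attributed the tradeoff seen in signal restoration to source noise. This paper determines exactly when the tradeoff exists, for memoryless sources whose reconstruction is judged and classified as a whole block. We allow noise before the encoder (*source noise*) and between the decoder and the classifier (*output noise*).

First, without output noise, we characterize the RDPC function for every finite source and any number of correlated labels. Second, for any memoryless output noise, we find the exact perception level at which the information bottleneck rate becomes attainable. Perfect realism is free if and only if this rate is at most the Gács–Körner common information between a natural symbol and its noisy copy. Source noise alone therefore creates a tradeoff only when the bottleneck rate exceeds the source entropy, whereas arbitrarily weak output noise of full support creates one for every nontrivial task. For binary symmetric and Gaussian sources we obtain the whole rate-perception-classification function in closed form. Finally, we solve the four-way Gaussian problem in two cases: a Gaussian label under squared loss with weak output noise, and any number of monotone binary labels under exact realism.

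## I. Introduction

A compressed signal is often consumed both by a person and by a classifier. The classifier's side is described by the information bottleneck (IB) [2]. Given an observation $Z$ and a label $S$, it asks for

$$\min_{p_{W|Z}:\ H(S|W)\le C} I(Z;W).$$

The person's side is described by the rate-distortion-perception function [3], which asks the reconstruction to resemble the source in distribution. Coding theorems are known for symbol-level [5] and sequence-level [6] versions of this requirement; see [7] for a survey.

Wang *et al.* [1] combined the two sides into the RDPC function. They studied its rate-distortion-classification (RDC) and rate-perception-classification (RPC) sections for binary and scalar Gaussian sources, and their RPC formulas do not depend on the perception level. Later work treats universal encoders [8] and fixed, mismatched classifiers [9].

In signal restoration, on the other hand, Liu *et al.* [4] found that perception and classification conflict. On the basis of an example and simulations, [1] proposed source noise as the explanation.

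### A. Motivations

Two questions are left open. The first is what decides, for a general source, whether realism costs classification accuracy. The second is how rate, distortion, perception and classification interact when all are constrained. The discussion in [1] lists general sources, noisy sources, correlated labels, the four-way problem, and the boundary where a constraint becomes inactive as unresolved.

We study these questions with two features of real systems in the model. An image is judged and classified as a whole, rather than pixel by pixel. It may also be stored, transmitted or otherwise perturbed before it reaches the classifier. Together these features create a conflict: protecting a label against perturbation requires redundancy, and redundancy makes a reconstruction statistically unnatural.

### B. Our Contributions

- Without output noise, we characterize the RDPC function for all finite sources, with source noise and correlated labels (Theorem 1).
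- With output noise, we find the exact boundary at which the perception constraint of the RPC problem becomes inactive, for Kullback–Leibler (KL) divergence and for every transport cost (Theorems 2 and 3). This gives a necessary and sufficient condition for a tradeoff (Corollary 1). The binary and Gaussian RPC functions follow in closed form (Theorems 4 and 5).
- For a Gaussian source with both kinds of noise, we solve the four-way problem in two cases. Hybrid digital-analog coding is optimal for a Gaussian label under squared loss and weak output noise (Theorem 6). Under exact realism, symbol-by-symbol kernels are optimal for monotone binary labels at every noise level (Theorem 7).

**Table I. Summary of results on perception and classification.**

| Ref. | Classifier input | Noise | Source | Result |
|---|---|---|---|---|
| [4] | one symbol | source | general | qualitative properties, no rate |
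| [1] | one symbol | none | binary, Gaussian | RDC and RPC formulas |
| Thm. 1 | block | source | any finite | RDPC function |
| Thms. 2, 3 | block | source, output | any finite | exact RPC threshold |
| Thm. 4 | block | output | binary | RPC function |
| Thm. 5 | block | source, output | Gaussian | RPC function |
| Thms. 6, 7 | block | source, output | Gaussian | RDPC regions |

Table I compares these results with earlier ones. Several ingredients come from other problems.

- Theorem 1 adds rate and perception constraints to the implicit communication theorem of Cuff and Zhao [10], which is the origin of constraint (5d).
- Our achievability scheme is hybrid coding [11], [12], analyzed by soft covering as in [13].
- The difference $I(U;\hat X)-I(U;Y)$ in Theorem 2 is familiar from secret key agreement [14] and covert communication [15]. The auxiliary variables in the converses of Theorems 2 and 3 are standard [17]. Distribution-preserving embedding with a shared key is treated in [16]; our classifier has no key.
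- The problem in Theorem 6 resembles the vector Witsenhausen problem [18], and its optimal scheme is related to that of [19].
- Theorem 7 uses Borell's theorem [20], which was applied to mutual information in [21].

Section II formulates the problem. Section III gives the coding scheme and treats the case without output noise. Section IV identifies when the tradeoff exists, and Section V treats the four-way Gaussian problem. Sections VI and VII discuss limitations and conclude. Full proofs are in the appendices.

**Notations:** Logarithms are natural. We write $H_b$ for binary entropy, $h$ for differential entropy, $d_{KL}(p,q)=\int\ln(dp/dq)\,dp$, $\alpha*\beta=\alpha(1-\beta)+\beta(1-\alpha)$, and $y^+=\max\{y,0\}$. The index $T$ is uniform on $\{1,\dots,n\}$ and independent of all sequences.

## II. Problem Formulation

The source emits i.i.d. copies of $(S_1,\dots,S_K,X,Z)$. Here $X$ is the data, $S_1,\dots,S_K$ are arbitrarily correlated labels, and $Z$ is the encoder's observation. There is no source noise when $Z=X$.

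- The encoder and decoder together implement a kernel $p_{\hat X^n|Z^n}$, with $\hat X_i\in\mathcal X$.
- The classifier observes only $Y^n$, the output of a memoryless channel $p_{Y|\hat X}$ with input $\hat X^n$. There is no output noise when $Y=\hat X$.

*1) Reconstruction constraint:* For a distortion function $\Delta\ge0$,

$$\frac1n\sum_{i=1}^n\mathbb E\,\Delta(X_i,\hat X_i)\le D.\tag{1a}$$

*2) Perception constraint:* The whole block must look natural:

$$\frac1n\, d_{KL}(p_{\hat X^n},p_X^n)\le P.\tag{1b}$$

*3) Classification constraint:* For a loss $\ell_k$, let $L_k(S|V)=\inf_g\mathbb E\,\ell_k(S,g(V))$ be the Bayes risk. We require

$$\frac1n\sum_{i=1}^n L_k(S_{k,i}|Y^n)\le C_k,\qquad k=1,\dots,K.\tag{1c}$$

Logarithmic loss gives the conditional entropy used in [1]. Zero-one loss gives the Bayes error used in [4].

**Definition 1.** A tuple $(R,D,P,\mathbf C)$ is *achievable* if for every $\eta>0$ there are an $n$ and a kernel satisfying $\frac1nI(Z^n;\hat X^n)\le R$ and (1a)–(1c), each up to an additive $\eta$. The RDPC function $R(D,P,\mathbf C)$ is the least such $R$. Dropping (1a) defines the RPC function $R(P,\mathbf C)$.

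The achievable set is closed by definition, and it is convex because kernels can be concatenated. In the *finite case*, all alphabets are finite, $p_X$ has full support, and each $\ell_k$ is the logarithmic loss or a nonnegative finite matrix.

*Connection with previous work:* With $n=1$, $Z=X$ and $Y=\hat X$, this is the optimization of [1] for the divergence in (1b). A classifier that could read the bitstream would need only the multi-task IB rate

$$r(\mathbf C)=\min\{I(Z;W):\ L_k(S_k|W)\le C_k\ \text{for all }k\},\tag{2}$$

where the minimum is over $p_{W|Z}$. We assume throughout that (2) is feasible. Taking $W=(T,Y^n)$ shows that every kernel in Definition 1 obeys

$$I(Z^n;\hat X^n)\ge I(Z^n;Y^n)\ge\sum_i I(Z_i;Y^n)\ge n\,r(\mathbf C+\eta).\tag{3}$$

**Remark 1 (Operational meaning).** As in [1], [5], the encoder and decoder share unlimited common randomness. Any kernel can then be implemented exactly with expected message length $I+O(\ln(I+2))$, where $I=I(Z^n;\hat X^n)$, and no implementation uses less than $I$ [22]. Hence $R(D,P,\mathbf C)$ is the operational rate. The classifier knows the code but not the common randomness.

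**Remark 2 (Order of the divergence).** The opposite order in (1b) would be vacuous. Outputting an independent sample of $p_X^n$ with probability $1/n$ makes $\frac1n d_{KL}(p_X^n,p_{\hat X^n})\le\frac{\ln n}{n}$.

## III. Investigating the RDPC Function for General Sources

### A. A Hybrid Coding Scheme

In the following scheme, the reconstruction carries a digital layer $U$ that the classifier can decode. The lemma prices this layer in rate and in perception.

**Lemma 1.** *Suppose that $\Delta$ is bounded, or that $X$ is Gaussian and $\Delta$ is squared error. Suppose that each label and its loss are as in the finite case, or that the label is Gaussian with squared loss. If $p_{U,\hat X|Z}$ satisfies $I(Z;U)\le I(U;Y)$, then*

$$\begin{aligned}R&=I(Z;U,\hat X),& D&=\mathbb E\,\Delta(X,\hat X),\\ P&=d_{KL}(p_{\hat X},p_X)+I(U;\hat X)-I(U;Y),& C_k&=L_k(S_k|U,Y)\end{aligned}\tag{4}$$

*is achievable, provided that every term in (4) is finite.*

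*Proof:* See Appendix A. ∎

### B. RDPC Function Without Output Noise

**Theorem 1.** *In the finite case with $Y=\hat X$,*

$$R(D,P,\mathbf C)=\min_{p_{W,\hat X|Z}}I(Z;W,\hat X)$$

*subject to*

$$\mathbb E\,\Delta(X,\hat X)\le D,\tag{5a}$$
$$d_{KL}(p_{\hat X},p_X)\le P,\tag{5b}$$
$$L_k(S_k|W,\hat X)\le C_k\quad\text{for all }k,\tag{5c}$$
$$I(Z;W,\hat X)\le H(\hat X).\tag{5d}$$

*It suffices to take $|\mathcal W|\le|\mathcal Z|+K$.*

*Proof:* See Appendix B. ∎

The variable $W$ is label information hidden in the choice of the reconstructed sequence. Constraint (5d) says that a reconstruction cannot hold more than its own entropy. This limit remains even when the rate is unlimited, as it is in restoration. For a clean source at $P=0$ it holds automatically, since $I(X;W,\hat X)\le H(X)=H(\hat X)$.

## IV. The Decisive Role of Output Noise in Tradeoffs

### A. General Sources

For $r\ge0$, define

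$$P^*(r)=\min\big\{d_{KL}(p_{\hat X},p_X)+I(U;\hat X)-I(U;Y):\ I(U;Y)\ge r\big\}.\tag{6}$$

The minimum is over $p_{U,\hat X}$ with $U-\hat X-Y$ and $|\mathcal U|\le|\mathcal X|+1$. It is finite exactly when $r$ is at most the capacity of $p_{Y|\hat X}$.

**Theorem 2.** *In the finite case, let $r=r(\mathbf C)$. Then*

$$R(P,\mathbf C)\ge r+(P^*(r)-P)^+,$$

*and $R(P,\mathbf C)=r$ if and only if $P\ge P^*(r)$.*

*Proof:* Rate plus perception equals the divergence of $p_{\hat X^n|Z^n}$ from $p_X^n$, and this sum can be bounded symbol by symbol. See Appendix C. ∎

The labels, their losses and the source noise enter the threshold only through the single number $r$.

To find when the threshold is zero, join $x$ and $y$ by an edge whenever $p_{Y|\hat X}(y|x)>0$. Let $\mathsf{GK}$ be the entropy of the connected component that contains $X\sim p_X$. This is the Gács–Körner common information [23] between a natural symbol and its noisy copy.

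**Corollary 1.** *In the finite case, suppose that $r(\mathbf C)$ is at most the capacity of $p_{Y|\hat X}$. Then $R(P,\mathbf C)$ is independent of $P$ if and only if*

$$r(\mathbf C)\le\mathsf{GK}.$$

*Proof:* See Appendix C. ∎

Above capacity the problem is infeasible. Otherwise the corollary separates three situations.

- *No noise.* Here $r(\mathbf C)\le H(X)=\mathsf{GK}$. There is no tradeoff for any source or any set of labels. This is the general block form of the observation in [1].
- *Source noise only.* Again $\mathsf{GK}=H(X)$, so there is a tradeoff exactly when $r(\mathbf C)>H(X)$. For a uniform source this never happens, however noisy the observation is.
- *Output noise.* If all transition probabilities are positive, then $\mathsf{GK}=0$. Every task with $r(\mathbf C)>0$ has a tradeoff, however weak the noise is.

**Example 1.** Let $S=X\sim\mathrm{Bern}(p)$ and $Z=X\oplus\mathrm{Bern}(\alpha)$, with $0<p,\alpha<\frac12$ and $Y=\hat X$. Attaining $C=H(S|Z)$ in (2) requires $W$ to determine $Z$. Thus $r=H_b(p*\alpha)>H(X)$, and the threshold is $d_{KL}(\mathrm{Bern}(p*\alpha),\mathrm{Bern}(p))$.

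The phenomenon is not specific to KL divergence. Let $\omega:\mathcal X^2\to[0,\infty)$ be a cost. Replace the left side of (1b) by the least value of $\frac1n\sum_i\mathbb E\,\omega(X'_i,\hat X_i)$ over couplings of $\hat X^n$ with $X'^n\sim p_X^n$. This covers Wasserstein perception measures.

**Theorem 3.** *In the finite case with this perception measure, $R(P,\mathbf C)=r(\mathbf C)$ if and only if*

$$P\ge\min\big\{\mathbb E\,\omega(X',\hat X):\ I(U;Y)\ge\max\{r(\mathbf C),I(U;X')\}\big\},$$

*where $X'\sim p_X$, $(U,X')-\hat X-Y$, and $|\mathcal U|\le|\mathcal X|^2+1$. If $\omega$ vanishes exactly on the diagonal, Corollary 1 holds unchanged.*

*Proof:* See Appendix D. ∎

### B. Closed-Form RPC Functions

*1) Binary source:* Let $Z=X\sim\mathrm{Bern}(\frac12)$, $S=X\oplus\mathrm{Bern}(\alpha)$ and $Y=\hat X\oplus\mathrm{Bern}(\beta)$, with $\alpha,\beta<\frac12$. Use logarithmic loss, and write $C=H_b(\alpha*\delta)$ with $\delta\in[0,\frac12]$.

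**Theorem 4.** *The problem is infeasible if $\delta<\beta$. Otherwise, with $w=\frac{\delta-\beta}{1-2\beta}$,*

$$R(P,C)=\begin{cases}\ln2-H_b(w)-P&\text{for }P\le H_b(\delta)-H_b(w),\\ \ln 2-H_b(\delta)&\text{for }P> H_b(\delta)-H_b(w).\end{cases}$$

*Proof:* The converse uses Mrs. Gerber's lemma. Time sharing between an analog and a digital scheme attains it. See Appendix E. ∎

Below the threshold, one nat of perception is worth exactly one nat of rate. At $\beta=0$ the threshold vanishes, and we recover the formula of [1] for the uniform source.

*2) Gaussian source:* Let $(S,X,Z)$ be jointly Gaussian with zero means and unit variances. Put $\rho=\mathbb E[SZ]\ne0$ and $\lambda=\mathbb E[XZ]\in(0,1]$, so that $\lambda=1$ means no source noise. Let $Y=\hat X+\Xi$ with $\Xi\sim\mathcal N(0,N)$ and $N>0$. We parametrize the classification level by $\delta\in(0,1]$:

$$C=\tfrac12\ln\big(2\pi e(1-\rho^2+\rho^2\delta)\big)\qquad\text{or}\qquad C=1-\rho^2+\rho^2\delta,\tag{7}$$

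for conditional differential entropy and squared loss respectively. Let $\kappa(s)=\frac12(s-1-\ln s)$, and let $s_P\ge1$ solve $\kappa(s_P)=P$.

**Theorem 5.** *Put $r=\frac12\ln\frac1\delta$ and $P^*=\frac N2(e^{2r}-1)$. For either loss,*

$$R(P,C)=\begin{cases}r-\frac12\ln\big(1-2P^*/s_P\big)&\text{for }P<\kappa(1+2P^*),\\ r+P^*-P&\text{for }\kappa(1+2P^*)\le P<P^*,\\ r&\text{for }P\ge P^*.\end{cases}$$

*In the first case, the problem is infeasible if $s_P\le2P^*$.*

*Proof:* The converse uses the entropy power inequality, and Lemma 1 attains it. See Appendix F. ∎

The three cases use the perception budget differently. A small budget is best spent on amplifying the reconstruction. A larger one pays for a digital layer. Beyond $P^*$, all the label information is protected digitally.

## V. The Four-Way Tradeoff for a Gaussian Source

In this section $X\sim\mathcal N(0,1)$, $\Delta$ is squared error, and $Y=\hat X+\Xi$ as above.

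### A. Gaussian Label

Consider the model of Theorem 5 under squared loss. Given $R$, put $\varepsilon=e^{-2R}$. For a clean source, this is the least possible compression error.

**Theorem 6.** *Let $R>0$, $P<\infty$ and $N\le\lambda^2\varepsilon$. Then $(R,D,P,C)$ is achievable if and only if there are $a,b,u\ge0$ and $t>0$ such that, with $s=u^2+t^2$,*

$$a^2+b^2=1-\varepsilon,\tag{8a}$$
$$D\ge1+s-2\lambda(au+bt),\tag{8b}$$
$$P\ge\frac12\Big(s-1-\ln\frac{t^2(s+N)}{t^2+N}\Big),\tag{8c}$$
$$\delta\ge\varepsilon+\frac{b^2N}{t^2+N},\tag{8d}$$
$$a^2\le\frac{u^2}{s+N}.\tag{8e}$$

*These conditions are sufficient for every $N>0$.*

*Proof:* The reconstruction is a digital layer of amplitude $u$ plus an analog layer of amplitude $t$. For the converse, we extract an analog direction from the denoising error of an arbitrary code. We then adjust the resulting parameters until the digital layer is decodable. See Appendix G. ∎

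At $P=0$, the conditions reduce to $D\ge2-2\lambda\sqrt{1-\varepsilon}$ and $\delta\ge\frac{N+\varepsilon}{1+N}$. One scheme is then best for both tasks, as in the RDC formulas of [1]. For every $0<P<\infty$ this fails: the least distortion and the least classification loss cannot be attained together. Appendix G verifies this.

### B. Binary Labels

We now turn to discrete class labels. Let $Z$ be any real observation for which $\mathbb E[X|Z=z]$ is nondecreasing. Let $S_1,\dots,S_K$ be binary, with each $\Pr(S_k=1|Z=z)$ monotone in $z$ and with losses as in the finite case. Threshold, probit and logistic labels are examples. We replace (1b) by *exact realism*, $\hat X^n\sim p_X^n$.

**Theorem 7.** *Under exact realism, for every $N>0$, the achievable $(R,D,\mathbf C)$ form the closed convex hull of the tuples satisfying*

$$R\ge I(Z;\hat X),\qquad D\ge\mathbb E(X-\hat X)^2,\qquad C_k\ge L_k(S_k|\hat X+\Xi)\quad\text{for all }k$$

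*for some scalar kernel $p_{\hat X|Z}$ with $\hat X\sim\mathcal N(0,1)$.*

*Proof:* We rearrange the posterior distribution of each $Z_i$ monotonically. This single operation improves the rate, the distortion and all $K$ losses. See Appendix H. ∎

Theorem 7 has no auxiliary variable. In contrast to Theorem 1, hiding labels across the block brings no gain.

**Example 2.** Let $Z=X$ and $S=\mathbf 1\{X>0\}$, with no distortion constraint. Under exact realism, the error probability is at least $\frac1\pi\arctan\sqrt N$ at every rate. With $P=\frac32N$, zero error is achievable at rate $\ln2$. Both claims are proved in Appendix H. At $N=0.01$, a perception budget of $0.015$ nats per symbol thus removes an error floor of about $3.2\%$.

## VI. Discussions

*1) General sources below the threshold:* Theorems 2 and 3 locate the threshold for every finite source. Below it, with output noise, we have determined the RPC function only in the binary and Gaussian cases.

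*2) Remaining Gaussian cases:* The converse of Theorem 6 needs $N\le\lambda^2e^{-2R}$ and squared loss. We do not know the four-way region for stronger noise or for differential entropy. Theorem 7 needs exact realism.

*3) Other resources:* Our converses hold for any amount of common randomness between encoder and decoder, while Remark 1 uses an unlimited amount. Limited common randomness and sources with memory are not treated.

## VII. Conclusions

For finite memoryless sources, perception and classification trade off exactly when the bottleneck rate exceeds the Gács–Körner common information across the output channel. Source noise matters only by raising that rate, whereas output noise can reduce the common information to zero. We computed the resulting tradeoff for binary and Gaussian sources, and characterized the four-way region in the cases of Theorems 1, 6 and 7.

## Appendix A: Proof of Lemma 1

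Fix decision rules $g_k(U,Y)$ with risks arbitrarily close to $L_k(S_k|U,Y)$. We may take the loss of $g_k$ to be bounded for a finite label, and the values of $g_k$ to be bounded for a Gaussian label.

Suppose that $0<I(Z;U)=I(U;Y)$. Modify the kernel so that, with probability $\theta$, it draws $(U,\hat X)$ from its marginal independently of $Z$. The law of $(U,\hat X,Y)$ is unchanged. By convexity, $I(Z;U)$ and $I(Z;U,\hat X)$ are multiplied by at most $1-\theta$. The distortion and the risks change by $O(\theta)$. We may therefore assume $I(Z;U)<R_0<I(U;Y)$ for some $R_0$. The only exception is $I(Z;U)=I(U;Y)=0$, where we put $R_0=0$.

*Step 1: An ideal law.* Draw $\lceil e^{nR_0}\rceil$ codewords $U^n(j)$ with i.i.d. $p_U$ entries. Define $Q$ by choosing $J$ uniformly and passing $U^n(J)$ through the memoryless channel $p_{Z,\hat X|U}$. The data, the labels and $Y^n$ are generated from their given conditional laws. We use three facts, each of which holds in probability over the codebook.

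- The total variation distance $\zeta$ between $Q_{Z^n}$ and $p_Z^n$ tends to $0$ when $R_0>I(Z;U)$. This is the soft covering lemma [25].
- The error probability of decoding $J$ from $Y^n$ tends to $0$ when $R_0<I(U;Y)$. This is the random coding theorem.
- For integrable $\psi$, the average of $\psi$ over all codebook entries tends to $\mathbb E\,\psi(U)$.

In the exceptional case the first two facts are trivial. Fix codebooks with all three properties, for the finitely many $\psi$ used below.

Fano's inequality gives $I_Q(J;\hat X^n)\ge nR_0-o(n)$. Hence

$$\begin{aligned}d_{KL}(Q_{\hat X^n},p_X^n)&=\mathbb E_Q\,d_{KL}(Q_{\hat X^n|J},p_X^n)-I_Q(J;\hat X^n)\\&\le n\big[d_{KL}(p_{\hat X},p_X)+I(U;\hat X)-R_0\big]+o(n).\end{aligned}\tag{9}$$

By convexity,

$$d_{KL}(Q_{Z^n\hat X^n},p_Z^n\times Q_{\hat X^n})\le\mathbb E_Q\,d_{KL}(Q_{Z^n|\hat X^n,J},p_Z^n)=nI(Z;U,\hat X)+o(n).\tag{10}$$

Under $Q$, the distortion and the risks of the rules $g_k(U_i(J),Y_i)$ tend to their single-letter values.

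*Step 2: Correcting the source marginal.* Accept a sample of $Q$ with probability $\min\{1,dp_Z^n/dQ_{Z^n}\}$, evaluated at $Z^n$. Acceptance has probability $1-\zeta$. Let $Q'$ be the law given acceptance. Then $p_Z^n=(1-\zeta)Q'_{Z^n}+\zeta\nu$ for a probability measure $\nu$. Our kernel is defined by

$$\tilde Q_{Z^n\hat X^n}=(1-\zeta)\,Q'_{Z^n\hat X^n}+\zeta\,\nu\times p_X^n,$$

whose first marginal is $p_Z^n$.

The acceptance bit has entropy at most $\ln 2$. So $(1-\zeta)d_{KL}(Q',\mu)\le d_{KL}(Q,\mu)+\ln2$ for every reference law $\mu$, and likewise for marginals. Also $\zeta\, d_{KL}(\nu,p_Z^n)\le\zeta\ln(1/\zeta)\le1$. Joint convexity of divergence now gives

$$d_{KL}(\tilde Q_{\hat X^n},p_X^n)\le d_{KL}(Q_{\hat X^n},p_X^n)+\ln 2$$

and

$$\begin{aligned}I_{\tilde Q}(Z^n;\hat X^n)&\le d_{KL}\big(\tilde Q_{Z^n\hat X^n},\ p_Z^n\times[(1-\zeta)Q_{\hat X^n}+\zeta p_X^n]\big)\\&\le d_{KL}(Q_{Z^n\hat X^n},p_Z^n\times Q_{\hat X^n})+\ln2+1.\end{aligned}$$

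The classifier decodes $J$ and applies the rules $g_k$. Since $(1-\zeta)Q'\le Q$, accepted samples contribute no more distortion than under $Q$. The same holds for the losses of accepted, correctly decoded samples.

Rejections and decoding errors have vanishing probability. They contribute $o(1)$ by boundedness or, in the Gaussian case, by Cauchy–Schwarz. For the latter, note that the losses are at most a constant times $1+S_k^2$, and that $\zeta\nu\times p_X^n\le p_Z^n\times p_X^n$. Combining (9) and (10) with the last two displays, and letting $R_0\uparrow I(U;Y)$, proves the lemma. ∎

## Appendix B: Proof of Theorem 1

*Achievability:* Apply Lemma 1 with $U=(W,\hat X)$. Then $I(U;Y)=I(U;\hat X)=H(\hat X)$, and the hypothesis of the lemma is (5d).

*Converse:* Given a kernel as in Definition 1, put $W=(T,\hat X^n)$, and let all other variables be their $T$-th coordinates. The chain $(S_1,\dots,S_K,X)-Z-(W,\hat X)$ holds. Since the $Z_i$ are independent,

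$$I(Z;W,\hat X)=\frac1n\sum_iI(Z_i;\hat X^n)\le\frac1nI(Z^n;\hat X^n)\le\frac1nH(\hat X^n)\le H(\hat X).$$

This gives the rate bound and (5d). Its last inequality also gives $d_{KL}(p_{\hat X},p_X)\le\frac1nd_{KL}(p_{\hat X^n},p_X^n)$. The left sides of (5a) and (5c) equal those of (1a) and (1c).

For each value of $\hat X$, apply the support lemma [17, App. C] to preserve the conditional law of $Z$, its conditional entropy given $W$, and the $K$ risks. This needs at most $|\mathcal Z|+K$ values of $W$. Compactness then lets $\eta\to0$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

*Converse:* The support lemma and compactness show that $r(\mathbf C+\eta)\to r$ as $\eta\to0$. So (3) gives $R\ge r$.

Put $U=(T,Z^n,Y^{T-1})$, $\hat X=\hat X_T$ and $Y=Y_T$. Then $U-\hat X-Y$, and the chain rule gives $I(Z^n;Y^n)\le nI(U;Y)$. Because the channel is memoryless,

$$H(\hat X^n|Z^n)=\sum_iH(\hat X_i|Z^n,\hat X^{i-1},Y^{i-1})\le nH(\hat X|U).$$

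Therefore

$$\begin{aligned}I(Z^n;\hat X^n)+d_{KL}(p_{\hat X^n},p_X^n)&=-H(\hat X^n|Z^n)-n\,\mathbb E\ln p_X(\hat X)\\&\ge n\big[I(U;\hat X)+d_{KL}(p_{\hat X},p_X)\big].\end{aligned}$$

Reduce $U$ to $|\mathcal X|+1$ values while preserving $p_{\hat X}$, $H(\hat X|U)$ and $H(Y|U)$. Letting $\eta\to0$, we obtain a law with

$$I(U;Y)\ge r,\qquad R+P\ge d_{KL}(p_{\hat X},p_X)+I(U;\hat X).\tag{11}$$

By (6), $R+P\ge P^*(r)+I(U;Y)\ge P^*(r)+r$.

*Achievability:* Let $W$ attain (2). Let $(U,\hat X)$ attain (6) and be independent of $W$ and the source. Apply Lemma 1 with digital layer $(W,U)$. Its hypothesis holds because $I(Z;W,U)=r\le I(U;Y)=I(W,U;Y)$. The rate is $r$, the perception is $P^*(r)$, and the risks are $L_k(S_k|W)\le C_k$.

*Corollary 1:* Since $P^*(r)$ is finite, Theorem 2 shows that $R(P,\mathbf C)$ is independent of $P$ exactly when $P^*(r)=0$. Let $\Gamma$ be the connected component containing $\hat X$. It is also a function of $Y$. If $r\le\mathsf{GK}$, the choice $\hat X\sim p_X$, $U=\Gamma$ gives $P^*(r)=0$.

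Conversely, $P^*(r)=0$ forces $p_{\hat X}=p_X$ and $I(U;\hat X|Y)=0$. Then $p(u|x)=p(u|x,y)=p(u|y)$ on every edge $(x,y)$. So $p(u|x)$ is constant on components, and

$$r\le I(U;\hat X)=I(U;\Gamma)\le\mathsf{GK}.\qquad∎$$

## Appendix D: Proof of Theorem 3

Write $r=r(\mathbf C)$. As before, (3) gives $R\ge r$.

*Converse:* Take a kernel of rate at most $r+\eta$. Generate $X'^n$ from $\hat X^n$ alone by an optimal coupling. Then $I(Z^n;X'^n)\le n(r+\eta)$. Put $U_i=(Z^n,Y^{i-1},X'^{\,n}_{i+1})$. Since $X'^n$ is i.i.d.,

$$\begin{aligned}I(U_i;Y_i)&\ge I(Z^n;Y_i|Y^{i-1})+I(X'^{\,n}_{i+1};Y_i|Z^n,Y^{i-1}),\\ I(U_i;X'_i)&=I(Z^n;X'_i|X'^{\,n}_{i+1})+I(Y^{i-1};X'_i|Z^n,X'^{\,n}_{i+1}).\end{aligned}$$

The last terms of the two lines have equal sums over $i$, by the Csiszár sum identity [17]. With $U=(T,U_T)$ and (3), we get

$$I(U;Y)\ge r(\mathbf C+\eta),\qquad I(U;Y)-I(U;X')\ge r(\mathbf C+\eta)-r-\eta.$$

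Moreover, $(U,X')-\hat X-Y$ and $\mathbb E\,\omega(X',\hat X)\le P+\eta$. Apply the support lemma to preserve $p_{X'\hat X}$, $H(X'|U)$ and $H(Y|U)$, and let $\eta\to0$.

*Achievability:* Take a minimizing law. If $r=0$, draw $\hat X^n$ i.i.d. from its marginal, independently of the source.

If $r>0$, redraw $X'$ independently with a small probability $\theta$. This makes $I(U;X')<I(U;Y)$ and changes the cost by $O(\theta)$. Use the layer $(W,U)$ of Appendix C in the construction of Appendix A, with $R_0>I(U;X')$ as well. Under $Q$, generate $X'^n$ along with $\hat X^n$. By soft covering, $Q_{X'^n}$ approaches $p_X^n$ in total variation. Also, $\tilde Q_{\hat X^n}$ is within $\zeta$ of $Q_{\hat X^n}$. As $\omega$ is bounded, the perception is at most $\mathbb E\,\omega(X',\hat X)+o(1)$.

Finally, the minimum is finite whenever $r$ is at most capacity, since $X'$ may be taken independent of $(U,\hat X)$. If $\omega$ vanishes exactly on the diagonal, zero cost means $\hat X=X'$. The constraints then say precisely that $P^*(r)=0$. ∎

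## Appendix E: Proof of Theorem 4

Mrs. Gerber's lemma [24] states the following. If $A$ is binary, $H(A|U)=H_b(v)$ with $v\le\frac12$, and $B\sim\mathrm{Bern}(\beta)$ is independent of $(A,U)$, then $H(A\oplus B|U)\ge H_b(v*\beta)$. Applied to the label, it gives $r(C)=\ln2-H_b(\delta)$, attained by $W=X\oplus\mathrm{Bern}(\delta)$.

*Converse:* If $\delta<\beta$, then $r(C)$ exceeds the capacity. Otherwise take $U$ from (11). It satisfies $H(Y|U)\le H_b(\delta)$, so the lemma gives $H(\hat X|U)\le H_b(w)$. Hence

$$R+P\ge\ln2-H(\hat X|U)\ge\ln2-H_b(w).$$

We also have $R\ge r(C)$.

*Achievability:* The memoryless kernel $\hat X=X\oplus\mathrm{Bern}(w)$ attains $(R,P)=(\ln2-H_b(w),0)$. Taking $U$ uniform and $\hat X=U\oplus\mathrm{Bern}(w)$ in (6) shows that $(R,P)=(r(C),H_b(\delta)-H_b(w))$ is achievable. Convexity gives the segment between these points. ∎

## Appendix F: Proof of Theorem 5

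Put $\varepsilon=e^{-2R}$. We first show that $(R,P,C)$ is achievable if and only if there are $0<q\le s$ with

$$P\ge\tfrac12(s-1-\ln q),\qquad\delta\ge\max\Big\{\varepsilon,\ \frac{N+\varepsilon q}{s+N}\Big\}.\tag{12}$$

*Converse:* We use the conditional entropy power inequality [17]. If $G^n\sim\mathcal N(0,\sigma^2I)$ is independent of $(A^n,B)$, then

$$e^{\frac2nh(A^n+G^n|B)}\ge e^{\frac2nh(A^n|B)}+2\pi e\sigma^2.$$

Given a kernel, define

$$s=\tfrac1n\mathbb E|\hat X^n|^2,\qquad q=\tfrac1{2\pi e}\,e^{\frac2nh(\hat X^n)}\le s.\tag{13}$$

Its perception equals $\frac12(s-1-\ln q)$. We have $h(\hat X^n|Z^n)\ge h(\hat X^n)-n(R+\eta)$ and $h(Y^n)\le\frac n2\ln2\pi e(s+N)$. The entropy power inequality therefore gives

$$e^{-\frac2nI(Z^n;Y^n)}\ge\frac{N+qe^{-2(R+\eta)}}{s+N}.$$

By data processing, the left side is also at least $e^{-2(R+\eta)}$.

On the other hand, the left side is at most $\delta+O(\eta)$. For the entropy loss, use $h(S^n|Y^n)\le\sum_ih(S_i|Y^n)$ and apply the entropy power inequality to $S^n=\rho Z^n+G^n$. For squared loss, use $L(S_i|Y^n)=1-\rho^2+\rho^2L(Z_i|Y^n)$ and the Gaussian maximum entropy bound. Bounded perception confines $(s,q)$ to a compact subset of $\{0<q\le s\}$. Letting $\eta\to0$ yields (12).

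*Achievability:* For independent standard Gaussians $U,V,V'$ and $a^2+b^2=1-\varepsilon$, set

$$Z=aU+bV+\sqrt\varepsilon\,V',\qquad\hat X=uU+tV,\qquad s=u^2+t^2.\tag{14}$$

Then $I(Z;U,\hat X)=R$, $I(Z;U)=-\frac12\ln(1-a^2)$, $I(U;\hat X)=\frac12\ln\frac s{t^2}$ and $I(U;Y)=\frac12\ln\frac{s+N}{t^2+N}$. The hypothesis of Lemma 1 is therefore (8e). The distortion, the perception and $\mathrm{Var}(Z|U,Y)$ are the right sides of (8b), (8c) and (8d).

Given $0<q\le s$, define $t>0$ and $u\ge0$ by

$$\frac{t^2}{t^2+N}=\frac q{s+N},\qquad u^2=s-t^2.\tag{15}$$

The right side of (8c) then equals $\frac12(s-1-\ln q)$. Substituting $b^2=1-\varepsilon-a^2$ gives the identity

$$\varepsilon+\frac{b^2N}{t^2+N}=\frac{N+\varepsilon q}{s+N}+\frac N{t^2+N}\Big(\frac{u^2}{s+N}-a^2\Big).\tag{16}$$

Choose $a^2=\min\{u^2/(s+N),1-\varepsilon\}$. Then (16) equals either $\frac{N+\varepsilon q}{s+N}$ or $\varepsilon$. So (12) is sufficient for squared loss. It is sufficient for the entropy loss by the maximum entropy bound and Jensen's inequality.

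*Evaluation:* A value $s$ is allowed exactly when $\kappa(s)\le P$, and the best $q$ is then $e^{s-1-2P}$. Since $(s+N)\delta-N=\delta(s-2P^*)$, condition (12) becomes $R\ge r$, $s>2P^*$, and

$$R\ge r-P+\tfrac12(s-1)-\tfrac12\ln(s-2P^*).$$

The right side is convex in $s$, with minimum $r+P^*-P$ at $s=1+2P^*$. If this point is not allowed, the best choice is $s=s_P$. This gives the three cases. ∎

## Appendix G: Proof of Theorem 6

Sufficiency follows from Lemma 1 and (14). For necessity, fix a kernel as in Definition 1. Define $s,q$ by (13) and $t,u$ by (15). For random vectors, write $\langle F,G\rangle=\frac1n\mathbb E[F^\top G]$ and $\|F\|^2=\langle F,F\rangle$.

*Step 1: Extracting an analog direction.* Let

$$\tilde Z=\mathbb E[Z^n|\hat X^n],\qquad A=\hat X^n-\mathbb E[\hat X^n|Y^n],\qquad B=\tilde Z-\mathbb E[\tilde Z|Y^n].$$

Put $\varepsilon_0=\|Z^n-\tilde Z\|^2$, $m=\|A\|^2$ and $c=\langle\tilde Z,\hat X^n\rangle$. The distortion equals $1+s-2\lambda c$. The Gaussian rate-distortion bound gives $\varepsilon_0\ge e^{-2(R+\eta)}$. By orthogonality,

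$$\|Z^n-\mathbb E[Z^n|Y^n]\|^2=\varepsilon_0+\|B\|^2.$$

We have $h(\hat X^n|Y^n)=h(\hat X^n)+h(\Xi^n)-h(Y^n)$. The maximum entropy bound and linear estimation thus give, respectively, the two inequalities

$$\frac{qN}{s+N}\le m\le\frac{sN}{s+N}.\tag{17}$$

Since $\langle A,Y^n\rangle=0$ and $\langle A,\hat X^n\rangle=m$, we have $\langle A,\Xi^n\rangle=-m$. Hence

$$v=\frac{A+(m/N)\,\Xi^n}{\sqrt{m-m^2/N}}$$

has norm one. (A similar orthogonalization against the noise is used in orthogonal message passing [26].)

The noise $\Xi^n$ is orthogonal to $\hat X^n$ and to $\tilde Z$. So $t_0=\langle\hat X^n,v\rangle$ equals $m/\sqrt{m-m^2/N}$, which means $m=t_0^2N/(t_0^2+N)$. By (15) and (17), $t\le t_0\le\sqrt s$.

Next put $b_0=|\langle\tilde Z,v\rangle|$. Since $\langle\tilde Z,A\rangle=\langle B,A\rangle$, Cauchy–Schwarz gives

$$\|B\|^2\ge b_0^2\Big(1-\frac mN\Big)=\frac{b_0^2N}{t_0^2+N}.$$

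Splitting $\tilde Z$ and $\hat X^n$ along $v$ and its orthogonal complement gives

$$c\le b_0t_0+\sqrt{1-\varepsilon_0-b_0^2}\,\sqrt{s-t_0^2}.$$

Let $\eta\to0$ along a sequence on which all these bounded numbers converge. The limits satisfy (12), hence (8c). They also satisfy $D\ge1+s-2\lambda c$ and $0<t\le t_0\le\sqrt s$. Using $\varepsilon_0\ge\varepsilon$, we obtain

$$\delta\ge\varepsilon+\frac{b_0^2N}{t_0^2+N},\qquad c\le b_0t_0+\sqrt{1-\varepsilon-b_0^2}\,\sqrt{s-t_0^2}.\tag{18}$$

*Step 2: Replacing $t_0$ by $t$.* With angles in $[0,\pi/2]$, write

$$t=\sqrt s\sin\phi,\qquad t_0=\sqrt s\sin\phi_0,\qquad b_0=\sqrt{1-\varepsilon}\,\sin\theta_0.$$

Then $0<\phi\le\phi_0$, and (18) reads $c\le\sqrt{s(1-\varepsilon)}\cos(\phi_0-\theta_0)$. Put

$$\gamma=(\phi_0-\theta_0)^+,\qquad\theta=(\phi-\gamma)^+,\qquad(a,b)=\sqrt{1-\varepsilon}\,(\cos\theta,\sin\theta).$$

Since $0\le\phi-\theta\le|\phi_0-\theta_0|$, we have $au+bt=\sqrt{s(1-\varepsilon)}\cos(\phi-\theta)\ge c$. This gives (8b). If $\theta>0$, then

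$$\frac{\sin\theta}{\sin\phi}=\cos\gamma-\sin\gamma\cot\phi\le\cos\gamma-\sin\gamma\cot\phi_0\le\frac{\sin\theta_0}{\sin\phi_0}.$$

So $b/t\le b_0/t_0$, and this is trivial if $\theta=0$. As $t^2/(t^2+N)$ increases with $t$, (18) implies (8d). Conditions (8a)–(8d) now hold, with $\theta\le\phi$.

*Step 3: Making the digital layer decodable.* Suppose that (8e) fails. Increase $\theta$ continuously towards $\phi$, stopping if (8e) becomes an equality. The right side of (8b) decreases, and (8c) is unchanged. Throughout the motion $a^2\ge u^2/(s+N)$, so (16) and (12) give

$$\varepsilon+\frac{b^2N}{t^2+N}\le\frac{N+\varepsilon q}{s+N}\le\delta.$$

Thus (8d) is preserved. We are done unless (8e) still fails at $\theta=\phi$.

In that case $(1-\varepsilon)u^2/s>u^2/(s+N)$, so $s<s_1:=N(1-\varepsilon)/\varepsilon$. The hypothesis $N\le\lambda^2\varepsilon$ gives

$$s_1\le\lambda^2(1-\varepsilon),\qquad s_1+N\le1.$$

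Keep $(a,b)$ fixed and scale $(u,t)$ up until $s=s_1$.

- The right side of (8b) is $1+s-2\lambda\sqrt{s(1-\varepsilon)}$, which decreases for $s\le\lambda^2(1-\varepsilon)$.
- Twice the right side of (8c) is $s-1-\ln(s+N)+\ln(1+N/t^2)$, which decreases while $s+N\le1$.
- The right side of (8d) decreases as $t$ grows.

At $s=s_1$, (8e) holds with equality. This proves the theorem. ∎

*The conflict for $0<P<\infty$:* By (8b), the least distortion requires $(a,b)$ parallel to $(u,t)$, so that $b>0$. It also requires $s$ to be the point of $\{\kappa\le P\}$ closest to $\lambda^2(1-\varepsilon)$, so that $s<1$. This distortion is attained with $u=a=0$.

By (12) and (16), the least $\delta$ requires either $b=0$, or that $s$ minimize $(N+\varepsilon e^{s-1-2P})/(s+N)$ over $\{\kappa\le P\}$. This function has negative derivative for $s\le1$, so its minimizer exceeds $1$. The two requirements are incompatible.

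## Appendix H: Proofs of Theorem 7 and Example 2

*Achievability:* Apply scalar kernels independently to each symbol, with time sharing. The reconstruction is then exactly i.i.d. Gaussian.

*Converse:* For a Borel set $A\subset\mathbb R^n$, let $A^*$ be the upper half-line with the same standard Gaussian measure. Borell's theorem [20] states that if $(V_j,V'_j)$ are i.i.d. jointly Gaussian pairs with standard marginals and nonnegative correlation, then

$$\Pr(V^n\in A,\ V'^n\in B)\le\Pr(V_1\in A^*,\ V'_1\in B^*).\tag{19}$$

Under exact realism, this applies to $\hat X^n$ and $\bar Y^n=Y^n/\sqrt{1+N}$.

Fix $i$, and let $\tau_z(\hat X^n)=\Pr(Z_i>z\,|\,\hat X^n)$. Let $G\sim\mathcal N(0,1)$. Let $\tau_z^*$ be the nondecreasing function for which $\tau^*_z(G)$ has the same law as $\tau_z(\hat X^n)$.

Rearrangement preserves order, so $\tau_z^*\ge\tau_{z'}^*$ for $z<z'$. Also $\mathbb E\,\tau_z^*(G)=\Pr(Z>z)$. The function $(z,g)\mapsto\mathbb E[\tau^*_z(G)\mathbf 1\{G>g\}]$ therefore gives nonnegative mass to rectangles and has the correct marginals. It is the joint survival function of a pair $(Z,G)$ with $\Pr(Z>z|G)=\tau_z^*(G)$. We show that the scalar kernel $p_{G|Z}$ is at least as good as coordinate $i$ in every respect.

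*Rate.* Among couplings of two real random variables, the monotone one minimizes the expectation of any convex function of their difference. Apply this to $\tau_z$ and $\tau_{z'}$, for $z<z'$, with the function $y\ln y$. On $[0,1]$ this function is an increasing limit of finite convex functions on $\mathbb R$, and both differences lie in $[0,1]$.

Let $[Z]$ be the quantization of $Z$ by a finite partition into intervals $(z,z']$. Summing over the intervals gives $H([Z]\,|\,G)\ge H([Z_i]\,|\,\hat X^n)$. Refining the partition gives

$$I(Z;G)\le I(Z_i;\hat X^n).$$

*Distortion.* By the Hardy–Littlewood rearrangement inequality,

$$\Pr(Z_i>z,\ \hat X_i>g)\le\Pr(Z>z,\ G>g).$$

Let $\mu(z)=\mathbb E[X|Z=z]$. Its superlevel sets are upper half-lines, so the same inequality holds with $\mu(Z_i)$ and $\mu(Z)$ in place of $Z_i$ and $Z$. Hoeffding's covariance identity then gives $\mathbb E[\mu(Z_i)\hat X_i]\le\mathbb E[\mu(Z)G]$. Hence $\mathbb E(X-G)^2\le\mathbb E(X_i-\hat X_i)^2$.

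*Classification.* Put $\bar Y=(G+\Xi)/\sqrt{1+N}$. Apply (19) to the superlevel sets of $\tau_z$ and integrate over the level. For every Borel set $B$, this gives

$$\Pr(Z_i>z,\ \bar Y^n\in B)\le\Pr(Z>z,\ \bar Y\in B^*).$$

After swapping the two classes if necessary, $\Pr(S_k=1|Z=z)$ is nondecreasing. Integrating over its superlevel sets gives

$$\Pr(S_{k,i}=1,\ \bar Y^n\in B)\le\Pr(S_k=1,\ \bar Y\in B^*).\tag{20}$$

Let $\Pi=\Pr(S_{k,i}=1|Y^n)$ and $\Pi^*=\Pr(S_k=1|\bar Y)$. For every real $y$, (20) implies

$$\mathbb E(\Pi-y)^+=\sup_B\big[\Pr(S_{k,i}=1,\bar Y^n\in B)-y\Pr(\bar Y^n\in B)\big]\le\mathbb E(\Pi^*-y)^+.$$

The two posteriors have equal means, so $\Pi^*$ dominates $\Pi$ in convex order. A Bayes risk is the expectation of a concave function of the posterior. Hence $L_k(S_k|G+\Xi)\le L_k(S_{k,i}|Y^n)$.

Averaging over $i$ and using $\sum_iI(Z_i;\hat X^n)\le I(Z^n;\hat X^n)$ proves the theorem.

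*Example 2:* The function $g\mapsto\Pr(\bar Y\in B^*|G=g)$ is nondecreasing, and $\Pr(S=1)=\frac12$. So the right side of (20) is at most $\Pr(G>0,\bar Y\in B^*)$. By the same convex-order argument, the error is at least that of guessing the sign of $G$ from $G+\Xi$. This equals $\frac1\pi\arctan\sqrt N$.

For the second claim, let $\hat X=uU+tV$, where $U$ and $V$ are standard Gaussians independent of each other and of the source. Take $t^2=\frac14$ and $u^2=3(t^2+N)$, so that $I(U;Y)=\ln2$. Lemma 1 with digital layer $(S,U)$ gives rate $\ln2$, zero error and perception $\frac32N$. ∎
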